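\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Block Interference Focusing and Exact Capacity\\ Above a Finite Power for Simplified\\ Optical Fiber Models with Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interference channel of Ghozlan and Kramer models wavelength-division multiplexing with cross-phase modulation, square pulses, a walk-off of a non-zero whole number of symbols, and receivers with filter banks of unrestricted size. Its high-power pre-log is known. It is shown that, for any number of users, the capacity region is \emph{exactly} the interference-free box $R_k\le\log(1+P_k/N)$ once the powers and signal-to-noise ratios meet explicit finite conditions. The codes impose congruences on whole sequences of symbol energies. For two users, a necessary and sufficient condition for the box to be achievable is proved at all powers and noise levels. As the noise vanishes, this condition becomes a sharp threshold: the product of $\sqrt{P_1P_2}$ and the smaller cross-phase coefficient is compared with $\sqrt3\,e^{\gamma_0}\approx3.085$, where $\gamma_0$ is Euler's constant.
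\end{abstract}

\section{Introduction}
Users who share an optical fiber through wavelength-division multiplexing (WDM) disturb one another, because the intensity of each field shifts the phase of the others. A basic question is how much rate this cross-phase modulation (XPM) must cost. Ghozlan and Kramer introduced interference focusing for a model without dispersion \cite{GK10}. They then added group velocity mismatch and showed that two users achieve the high-power pre-log pair $(1,1)$ \cite{GK11}. Their later paper \cite{GK17} treats three users, under conditions on the coefficients, and other time-limited pulses. Keykhosravi \emph{et al.} \cite{KTAD} studied receivers that improve on the matched filter for a memoryless XPM model. For a different, perturbative model, inner and outer bounds on the capacity region appear in \cite{RLBA,Ram}.

A pre-log of 1 allows an unbounded loss of rate and says nothing about any fixed power. In this paper we show that, in the square-pulse model of \cite{GK11} with any number of users, the loss is exactly zero under explicit finite conditions on the powers and the noise. For two users we characterize all parameters at which the loss is zero.

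The phenomenon is a counterpart of Carleial's very strong interference \cite{Carleial}, which Sridharan \emph{et al.} \cite{SJVJ} extended to symmetric Gaussian channels with many users by decoding a sum of lattice codewords. In the fiber model the interference carries no power of its own. It can be decoded because it shifts the frequency of the desired pulse.

\section{Fiber Channel Model}
Consider $K\ge2$ fields in a lossless fiber of length $L$. Second-order dispersion within each band and four-wave mixing are neglected. In a time frame that moves with field $k$, the coupled propagation equations have the solution $A_k(L,t)=A_k(0,t)e^{i\phi_k(t)}$ with \cite[Sec.~II]{GK17}
\begin{equation}
\phi_k(t)=\gamma_kL|A_k(0,t)|^2+2\gamma_k\sum_{\ell\ne k}\int_0^L|A_\ell(0,t+d_{k\ell}z)|^2\,dz .
\label{eq:phase}
\end{equation}
Here $\gamma_k>0$ is a non-linear parameter and $d_{k\ell}$ is the group velocity mismatch between fields $k$ and $\ell$. As in \cite{GK11}, we assume $L|d_{k\ell}|=M_{k\ell}T_s$, where $T_s$ is the symbol time and $M_{k\ell}$ is a positive integer. Independent white Gaussian noise is added at each receiver.

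\section{Continuous-Time Model}
Transmitter $k$ sends $X_k[j]$ on a square pulse of energy $E_s$ that occupies $[jT_s,(j+1)T_s)$. Write $S_k[j]=|X_k[j]|^2$. Evaluating \eqref{eq:phase} gives
\[
\phi_k((j+t)T_s)=h_{kk}S_k[j]+\Theta_k[j]+\Omega_k[j]\,t,\qquad 0\le t<1,
\]
where
\begin{align}
\Theta_k[j]&=\sum_{\ell\ne k}h_{k\ell}\sum_{r=1}^{M_{k\ell}}S_\ell[j+\tau_{k\ell}-r],\label{eq:theta}\\
\Omega_k[j]&=\Theta_k[j+1]-\Theta_k[j]
=\sum_{\ell\ne k}h_{k\ell}\big(S_\ell[j+\tau_{k\ell}]-S_\ell[j+\tau_{k\ell}-M_{k\ell}]\big).\label{eq:omega}
\end{align}
The offset $\tau_{k\ell}$ is $0$ or $M_{k\ell}$ according to the sign of $d_{k\ell}$, and
\begin{equation}
h_{kk}=\gamma_kLE_s/T_s,\qquad h_{k\ell}=2h_{kk}/M_{k\ell}.
\label{eq:hphys}
\end{equation}
Thus XPM gives each pulse a phase $\Theta_k[j]$ and a frequency $\Omega_k[j]$.

Let $u_\omega\in L^2[0,1]$ be the unit vector $u_\omega(t)=e^{i\omega t}$. The receivers of \cite{GK11} correlate each symbol interval with $u_{2\pi f}$, where $f$ ranges over a set of integers chosen by the designer. These vectors form an orthonormal basis, so using all of them amounts to observing the waveform in white noise. We work with this full bank. For a fixed code, martingale convergence shows that the optimal error probability with the filters $|f|\le F$ tends to that of the full bank as $F\to\infty$. Finite banks chosen together with the code therefore give the same capacity region.

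\section{Discrete-Time Model}
\label{sec:dt}
Each transmitter can undo its self-phase modulation in advance without changing its energies, so we omit that term. The channel is
\begin{equation}
Y_k[j]=X_k[j]\,\ee_k[j]+Z_k[j],\qquad \ee_k[j]=e^{i\Theta_k[j]}u_{\Omega_k[j]},\qquad 1\le j\le n .
\label{eq:channel}
\end{equation}
The $Z_k[j]$ are independent white noises, with $\ip{Z_k[j]}{v}\sim\CN(0,N)$ for unit vectors $v$. Inputs vanish outside $1\le j\le n$ and satisfy $\frac1n\sum_j\E S_k[j]\le P_k$, where $P_k>0$. We allow arbitrary integer offsets $\tau_{k\ell}$. For $K=2$, the Fourier coefficients of \eqref{eq:channel} are the outputs in \cite[Sec.~IV]{GK11}, with $V_k=\Omega_k/2\pi$.\footnote{The definition of $V_2[j]$ in \cite{GK11} contains $X_2[j+M]$. We read this as $X_1[j+M]$, as the continuous-time solution requires.}

Throughout, we assume that
\begin{equation}
h_{k\ell}=g_k\,a_{k\ell}\,b_\ell\quad(k\ne\ell),\qquad a_{k\ell}\in\mathbb{Z}\setminus\{0\},\quad g_k,b_\ell>0 .
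\label{eq:factor}
\end{equation}
The fiber coefficients \eqref{eq:hphys} always have this form, with $b_\ell=1$ and $g_k=2h_{kk}/\operatorname{lcm}_{\ell\ne k}M_{k\ell}$. For $K=2$, any non-zero real $h_{12},h_{21}$ are allowed, and we take $g_1=|h_{12}|$, $g_2=|h_{21}|$ and $b_1=b_2=1$.

Logarithms are natural, and $[x]^+=\max(x,0)$. Put $\rho_k=P_k/N$, $\alpha_k=\rho_k/(1+\rho_k)$ and $C_k=\log(1+\rho_k)$.

\begin{definition}
The \emph{capacity region} $\mathcal{C}$ is the closure of the set of rate tuples at which independent uniform messages can be sent with vanishing average error probability. The \emph{interference-free box} is $\mathcal{B}=\prod_k[0,C_k]$.
\end{definition}

A receiver that knows the interfering energies has the sufficient statistic
\begin{equation}
W_k[j]=\ip{Y_k[j]}{\ee_k[j]}=X_k[j]+Z_k'[j],
\label{eq:W}
\end{equation}
where the $Z_k'[j]$ are i.i.d.\ $\CN(0,N)$ and independent of all inputs. Hence $\mathcal{C}\subseteq\mathcal{B}$. This is the genie argument of \cite{GK11,GK17}.

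\begin{definition}
In the \emph{Gaussian model}, the inputs $X_k[j]\sim\CN(0,P_k)$, $j\in\mathbb{Z}$, are independent. With $\ent$ denoting differential entropy in this model, set
\begin{equation}
\eta_k=\lim_{m\to\infty}\frac1m\ent(\Omega_k^m|Y_k^m),\qquad
\sigma_\ell=\ent(S_\ell[1]\,|\,W_\ell[1]),\qquad
\delta_{k\ell}=\eta_k-\sigma_\ell-\log(g_kb_\ell).
\label{eq:delta}
\end{equation}
\end{definition}

By subadditivity the limit exists and equals the infimum over $m$. It is finite because $I(\Omega_k^m;Y_k^m)\le m\rho_k$ and $\ent(\Omega_k^m)\ge m\,\ent(h_{k\ell}S_\ell[1])$. The number $\delta_{k\ell}$ compares the uncertainty of receiver $k$ about its interference with the uncertainty of receiver $\ell$ about the energy of its own symbol.

We prove four results for the channel \eqref{eq:channel} under \eqref{eq:factor}.

\begin{theorem}
\label{thm:inner}
For every $K\ge2$, the region $\mathcal{C}$ contains the tuple
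\[
R_\ell=\Big[C_\ell-\max_{k\ne\ell}[\delta_{k\ell}]^+\Big]^+,\qquad \ell=1,\dots,K.
\]
In particular, $\mathcal{C}=\mathcal{B}$ if $\delta_{k\ell}\le0$ for all $k\ne\ell$.
\end{theorem}

\begin{theorem}
\label{thm:iff}
For $K=2$, we have $\mathcal{C}=\mathcal{B}$ if and only if $\delta_{12}\le0$ and $\delta_{21}\le0$.
\end{theorem}

\begin{theorem}
\label{thm:explicit}
Let $\bar\Omega_k=\max\{1,\sum_{\ell\ne k}|h_{k\ell}|P_\ell\}$. For every $K\ge2$, we have $\mathcal{C}=\mathcal{B}$ if
\begin{equation}
g_kb_\ell\sqrt{P_kP_\ell}\ge20\quad\text{and}\quad P_k/N\ge100+10(\log\bar\Omega_k)^2\qquad\text{for all }k\ne\ell.
\label{eq:explicit}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:threshold}
Fix the powers and the coefficients. Let $c_*=\sqrt3\,e^{\gamma_0}=3.0849\ldots$, where $\gamma_0$ is Euler's constant. Then
\begin{equation}
\limsup_{N\to0}\delta_{k\ell}\le\log\frac{c_*}{g_kb_\ell\sqrt{P_kP_\ell}},
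\label{eq:limit}
\end{equation}
and for $K=2$ the limit exists and equals the right side. Consequently:
\begin{enumerate}
\item If $g_kb_\ell\sqrt{P_kP_\ell}>c_*$ for all $k\ne\ell$, then $\mathcal{C}=\mathcal{B}$ for all sufficiently small $N$.
\item If $K=2$ and $\min(|h_{12}|,|h_{21}|)\sqrt{P_1P_2}<c_*$, then $\mathcal{C}\ne\mathcal{B}$ for all sufficiently small $N$.
\end{enumerate}
\end{theorem}

For fixed $N$ and $P_k=P^{\beta_k}$ with all $\beta_k>0$, condition \eqref{eq:explicit} holds for all large $P$. Theorem~\ref{thm:explicit} thus replaces the high-power pre-log of \cite{GK11} by the capacity region itself. Theorem~\ref{thm:inner} and \eqref{eq:limit} also show that the loss stays bounded as $N\to0$ at any fixed powers, so the low-noise pre-log asked about in \cite{GK11} is 1 for all users simultaneously.

\section{Block Interference Focusing}
\label{sec:focus}
This section proves Theorem~\ref{thm:inner}. Interference focusing imposes a congruence on the energy of each symbol. We instead impose congruences on the whole energy sequence, in a form that survives delays and integer combinations. Each receiver uses them to remove its remaining uncertainty about the interference. They cost no rate as long as they constrain only details of the energies that the intended receiver cannot resolve.

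The use of common linear checks to decode a sum comes from K\"orner and Marton \cite{KM}; see also \cite{SJVJ,NG}. Our checks are polynomial fingerprints in the spirit of \cite{KR}. Building a channel code by conditioning on a random hash follows \cite{YAG}.

\subsection{Quantization}
We use R\'enyi's theorem \cite{Renyi}: if $T\in\mathbb{R}^m$ has finite differential entropy and $H(\lfloor T\rfloor)<\infty$, then $H(\lfloor T/\Delta\rfloor)+m\log\Delta\to\ent(T)$ as $\Delta=2^{-q}\to0$. If $I(T;Y)<\infty$, the same holds conditionally on $Y$, since $I(\lfloor T/\Delta\rfloor;Y)\uparrow I(T;Y)$.

Fix $\epsilon>0$, and choose $m$ with $\ent(\Omega_k^m|Y_k^m)\le m(\eta_k+\epsilon)$ for all $k$. Split the scaled energies into integer and fractional parts, and quantize the frequencies:
\[
b_\ell S_\ell[j]/\Delta=G_\ell[j]+U_\ell[j],\qquad
\tilde\Omega_k[j]=\lfloor\Omega_k[j]/(g_k\Delta)\rfloor .
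\]
In the Gaussian model $S_\ell[j]$ is exponential, so $G_\ell[j]$, $U_\ell[j]$ and the phase of $X_\ell[j]$ are independent. Choose $\Delta$ so small that, for all $k$ and $\ell$,
\[
H_k:=\tfrac1mH(\tilde\Omega_k^m|Y_k^m)\le\eta_k-\log(g_k\Delta)+2\epsilon,\qquad
H(G_\ell|W_\ell)\le\sigma_\ell+\log(b_\ell/\Delta)+\epsilon .
\]
Here and below, variables without a time index inside an entropy or a mutual information refer to one symbol. Put $H_\ell'=H(G_\ell|U_\ell,W_\ell)$. The chain rule gives
\[
\sigma_\ell+\log(b_\ell/\Delta)=\ent(U_\ell|W_\ell)+H_\ell' .
\]
Since $\ent(U_\ell|W_\ell)\le\ent(U_\ell)\le0$, it follows that $H'_\ell\ge\sigma_\ell+\log(b_\ell/\Delta)$ and $I(U_\ell;W_\ell)\le-\ent(U_\ell|W_\ell)\le\epsilon$. With $\lambda_\ell=\max_{k\ne\ell}H_k+2\epsilon$, we obtain
\begin{equation}
I(X_\ell;W_\ell|U_\ell)\ge C_\ell-\epsilon,\qquad
\lambda_\ell-H_\ell'\le\max_{k\ne\ell}\delta_{k\ell}+4\epsilon .
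\label{eq:budget}
\end{equation}

\subsection{Codebooks}
Take a prime $\pp\in[e^{\sqrt n},3e^{\sqrt n}]$ and put $r_\ell=\lceil n\lambda_\ell/\log\pp\rceil=O(\sqrt n)$. Then $\pp^{r_\ell}=e^{n\lambda_\ell+o(n)}$. Let $\zeta=(\zeta_1,\zeta_2,\dots)$ be i.i.d.\ uniform on $\mathbb{F}_\pp\setminus\{0\}$. For a finitely supported integer sequence $t$, define the checks
\[
F_r(t)=\sum_jt[j]\,\zeta_r^{\,j}\in\mathbb{F}_\pp,\qquad F^{(\ell)}=(F_1,\dots,F_{r_\ell}).
\]
Call $t$ \emph{short} if it is supported in $[-n,2n]$ and all $|t[j]|\le n^2$. For large $n$, the difference of two distinct short sequences is non-zero modulo $\pp$, and its Laurent polynomial has at most $3n$ non-zero roots. Hence
\begin{equation}
\Pr\big[F^{(\ell)}(t)=F^{(\ell)}(t')\big]\le\Big(\frac{3n}{\pp-1}\Big)^{r_\ell}=e^{-n\lambda_\ell+o(n)}\qquad\text{for short }t\ne t'.
\label{eq:collision}
\end{equation}

Let $\pi_\ell(\cdot|\zeta)$ be the law of $F^{(\ell)}(G_\ell^n)$ given $\zeta$, when $G_\ell^n$ is drawn as in the Gaussian model. Given $\zeta$, build the codebooks independently for each user $\ell$:
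\begin{enumerate}
\item Draw one sequence $U_\ell^n$ as in the Gaussian model, and independently one check vector $c_\ell\sim\pi_\ell(\cdot|\zeta)$.
\item For each message, independently draw $G_\ell^n$ conditioned on $F^{(\ell)}(G_\ell^n)=c_\ell$, together with i.i.d.\ uniform phases. The codeword has these phases and the energies $\Delta(G_\ell[j]+U_\ell[j])/b_\ell$.
\end{enumerate}
The variables $\zeta$, $U_\ell^n$ and $c_\ell$ are part of the code and are known to all receivers. Averaged over this ensemble, the $K$ transmitted codewords are independent i.i.d.\ Gaussian sequences, and they are independent of $\zeta$.

\subsection{Decoding the Interference}
Extend $G_\ell$ and $U_\ell$ by zero, and consider the integer sequence
\[
T_k[j]=\sum_{\ell\ne k}a_{k\ell}\big(G_\ell[j+\tau_{k\ell}]-G_\ell[j+\tau_{k\ell}-M_{k\ell}]\big).
\]
By \eqref{eq:omega} and \eqref{eq:factor}, it differs from each of $\Omega_k/(g_k\Delta)$ and $\tilde\Omega_k$ by a function of the known sequences $U_\ell^n$. Moreover,
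\begin{equation}
F_r(T_k)=\sum_{\ell\ne k}a_{k\ell}\,\zeta_r^{-\tau_{k\ell}}\big(1-\zeta_r^{M_{k\ell}}\big)F_r(G_\ell).
\label{eq:focus}
\end{equation}
Thus receiver $k$ knows the first $\min_{\ell\ne k}r_\ell$ checks of $T_k$, whichever messages are sent.

Let $\mu=\max_{k\ne\ell}(|\tau_{k\ell}|+M_{k\ell})$. The sequence $T_k$ is supported in $[1-\mu,n+\mu]$, and for $\mu<j\le n-\mu$ the pairs $(\Omega_k[j],Y_k[j])$ are jointly distributed as in the Gaussian model. Cut the latter range into blocks of length $m$. Only $O(1)$ indices of $[1-\mu,n+\mu]$ are left over.

The receiver lists all short sequences supported in $[1-\mu,n+\mu]$ whose associated sequence $\tilde\omega$ satisfies
\[
\prod_{\text{blocks}}P_{\tilde\Omega_k^m|Y_k^m}(\tilde\omega_{\rm block}\,|\,Y_{k,\rm block})\ge e^{-n(H_k+\epsilon)} .
\]
The list has at most $e^{n(H_k+\epsilon)+o(n)}$ members. By the law of large numbers for stationary, finitely dependent sequences, it contains $T_k$ with probability tending to one. The list and $T_k$ are jointly independent of $\zeta$, and $\lambda_\ell\ge H_k+2\epsilon$ for all $\ell\ne k$. By \eqref{eq:collision}, the probability that $T_k$ is listed and another member has the same known checks is at most $e^{-n\epsilon+o(n)}$.

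With probability tending to one, the receiver therefore recovers $T_k$ exactly. It then knows $\Omega_k$ and $\Theta_k[j]=\sum_{j'<j}\Omega_k[j']$, and it computes $W_k^n$ from \eqref{eq:W}.

\subsection{Decoding the Message}
It remains to analyze a decoder that is given the true $W_\ell^n$. We drop the user index, and all densities are those of the Gaussian model. The decoder looks for the unique codeword $x^n$ whose integer part $G'$ is short and which satisfies
\begin{equation}
p(W^n|x^n)\ge e^{n(C-2\epsilon)}p(W^n|U^n),\qquad P(G'|U^n,W^n)\le e^{-n(H'-\epsilon)} .
\label{eq:tests}
\end{equation}
By \eqref{eq:budget} and the law of large numbers, the transmitted codeword passes with probability tending to one. Let $\mathcal{A}$ be the event that its integer part $G^n$ is short and $\pi(c|\zeta)\ge e^{-n\epsilon}\pp^{-r}$. Since $c$ has at most $\pp^r$ values, $\Pr[\mathcal{A}]\to1$.

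Given $\zeta$, the transmitted codeword and $W^n$, a competing codeword has the law
\[
\mathbf{1}\{F(G')=F(G^n)\}\,P(dx^n|U^n)/\pi(c|\zeta).
\]
By Bayes' rule, the first test in \eqref{eq:tests} gives $P(dx^n|U^n)\le e^{-n(C-2\epsilon)}P(dx^n|U^n,W^n)$. Now sum over the integer part $G'$. For $G'=G^n$ use the second test. For $G'\ne G^n$ use \eqref{eq:collision}, which applies because $\zeta$ is independent of $(G^n,U^n,W^n)$. The probability that $\mathcal{A}$ occurs and a given competitor passes is at most
\[
e^{n\epsilon}\pp^re^{-n(C-2\epsilon)}\big(e^{-n(H'-\epsilon)}+e^{-n\lambda+o(n)}\big)
\le e^{-n(C-[\lambda-H']^+-4\epsilon)+o(n)} .
\]
By \eqref{eq:budget} and the union bound, the error probability vanishes if $R_\ell<C_\ell-\max_{k\ne\ell}[\delta_{k\ell}]^+-8\epsilon$. A user for whom the right side is not positive sends a single codeword.

Finally, append $\lceil\epsilon n\rceil$ zeros to all codewords, and replace each codeword of energy above $n(1+\epsilon)P_\ell$ by the zero word. This enforces the power constraint, and the probability that a transmitted word is replaced tends to zero. Some deterministic code performs at least as well as the ensemble average. Letting $\epsilon\to0$ proves Theorem~\ref{thm:inner}. \hfill$\blacksquare$

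\section{Converse for Two Users}
\label{sec:converse}
This section proves the necessity in Theorem~\ref{thm:iff}. We show that a receiver operating at its interference-free capacity must be able to estimate the interfering energies. For the additive Gaussian interference channel, statements of this kind were proved by Polyanskiy and Wu \cite{PW} and by Bustin, Poor and Shamai \cite{BPS}. Here the interference is multiplicative, and we use a symmetry: under Gaussian inputs, the posterior of the interference does not change when an output symbol changes sign.

Let $P_Z$ be the law of the white noise. For $v\in L^2[0,1]$, the law of $v+Z$ has density $\exp\big((2\re\ip{y}{v}-\|v\|^2)/N\big)$ with respect to $P_Z$.

\begin{lemma}
\label{lem:even}
Let $\ee$ be a random unit vector with finitely many values, independent of $Z$. Let $Y=x\ee+Z$ with $x\in\mathbb{C}$ fixed and $s=|x|^2/N>0$. For a unit vector $v$, put $\xi=\re\ip{\ee}{v}$ and $\hat\xi(y)=\E[\xi|Y=y]$. Every bounded function with $\varphi(-y)=\varphi(y)$ satisfies
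\[
\Var\xi\le e^{5s}\sqrt{9+1/(2s)}\;\big(\E(\hat\xi(Y)-\varphi(Y))^2\big)^{1/2}.
\]
\end{lemma}

\begin{IEEEproof}
Scale so that $N=1$. Let $\Lambda_e$ be the density of $xe+Z$, let $\Lambda=\E\Lambda_\ee$, and let $\psi(y)=\re\ip{y}{xv}$. The product $\Lambda_e(y)\Lambda_{e'}(-y)$ is $e^{s\|e-e'\|^2-2s}$ times the density of $x(e-e')+Z$. Hence
\[
\int\Lambda_e(y)\Lambda_{e'}(-y)\psi(y)\,dP_Z=s\,e^{s\|e-e'\|^2-2s}\,\re\ip{e-e'}{v}.
\]
Multiply by $\re\ip{e-e'}{v}$, and average over two independent copies of $\ee$. This gives
\begin{align*}
2se^{-2s}\Var\xi&\le\int\Lambda(y)\Lambda(-y)\big(\hat\xi(y)-\hat\xi(-y)\big)\psi(y)\,dP_Z\\
&=2\,\E\big[(\hat\xi(Y)-\varphi(Y))\,\Lambda(-Y)\psi(Y)\big],
\end{align*}
where the equality holds because $P_Z$ is symmetric, $\psi$ is odd and $\varphi$ is even. By Jensen's inequality and the same calculation with $e-2e'$,
\[
\E\big[\Lambda(-Y)^2\psi(Y)^2\big]\le\max_{e,e'}\int\Lambda_e(y)\Lambda_{e'}(-y)^2\psi(y)^2\,dP_Z\le e^{6s}(9s^2+s/2).
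\]
The Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

Suppose that $(C_1,C_2)\in\mathcal{C}$. Take a sequence of codes with $n\to\infty$, rates tending to $(C_1,C_2)$ and vanishing error probability. By symmetry it suffices to prove $\delta_{12}\le0$. Fix $m$, and pad the codes with zeros so that $m$ divides $n$. In the Gaussian model, put
\[
I_m=I(\Omega_1^m;Y_1^m),\qquad I_{\rm amp}=I(S_2[1];W_2[1]).
\]
We show that $I_{\rm amp}\le I_m/m$. For the codes, write $X=X_1^n$, $S=S_2^n$ and $Y=Y_1^n$. Also write $\ee[j]=\ee_1[j]$, $\Omega[j]=\Omega_1[j]$ and $M=M_{12}$. Let $P$ denote the true law, and let $Q$ denote the law obtained when $X$ alone is replaced by an i.i.d.\ $\CN(0,P_1)$ sequence.

\subsection{The Codes Look Gaussian}
Let $D_k$ be the divergence of the law of $W_k^n$ from $\CN(0,P_k+N)^{\otimes n}$. Fano's inequality and the power constraint give
\[
nC_k-o(n)\le I(X_k^n;Y_k^n)\le I(X_k^n;W_k^n)\le nC_k-D_k .
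\]
We have $I(X;S|Y)=I(X;Y|S)-I(X;Y)$ and $I(X;Y|S)=I(X;W_1^n)$. Sufficiency of $W_1^n$ given $S$ also gives $D(P_{SY}\|Q_{SY})=D_1$. Therefore
\begin{equation}
D_1+D_2=o(n),\qquad I(X;S|Y)=o(n),\qquad D(P_{SY}\|Q_{SY})=o(n).
\label{eq:small}
\end{equation}

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. As in \cite{SV}, the inputs of the two users in any fixed window around $J$ converge jointly in law to those of the Gaussian model. Indeed, $W_1^n$ and $W_2^n$ are independent, and divergence from a product measure is superadditive. The divergences of all windows of width $w$ in $(W_1^n,W_2^n)$ thus sum to at most $w(D_1+D_2)$. By Pinsker's inequality the window at $J$ converges to its Gaussian counterpart. Dividing characteristic functions by that of the noise gives the claim for the inputs. The same proof works when $J$ is restricted to multiples of $m$. Since $\E S[J]\le P_2$, we also get
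\begin{equation}
\limsup_n\E[S[J]-t]^+\le P_2-\lim_n\E\min(S[J],t)=P_2e^{-t/P_2},\qquad t>0.
\label{eq:ui}
\end{equation}

\subsection{What Receiver 1 Can Learn}
Define
\[
\Phi(y|\omega)=\exp\big(\alpha_1|\ip{y}{u_\omega}|^2/N\big),\qquad
\Psi(y^m)=\E\prod_{j=1}^m\Phi(y[j]\,|\,\Omega'[j]),
\]
where $\Omega'$ is distributed as $\Omega_1$ in the Gaussian model. With a Gaussian input, an output symbol of frequency $\omega$ has density $e^{-C_1}\Phi(\cdot|\omega)$, whatever its XPM phase. Hence $e^{-mC_1}\Psi$ is the density of $Y_1^m$ in the Gaussian model, and in that model $\E\log\Psi(Y_1^m)=m\rho_1-I_m$.

Use the product of $n/m$ copies of $e^{-mC_1}\Psi$ as an auxiliary output density for the code. This gives
\[
I(S;Y)\le D(P_{SY}\|Q_{SY})+\sum_j\E\log\Phi(Y[j]\,|\,\Omega[j])-\sum_{\text{blocks}}\E\log\Psi(Y_{\rm block}).
\]
The middle sum equals $\alpha_1\sum_j\E|W_1[j]|^2/N\le n\rho_1$. The conditional mean of $\log\Psi(Y_{\rm block})$ given the inputs depends on a fixed window of them. It is non-negative, and it is lower semicontinuous by two applications of Fatou's lemma. Convergence in law therefore shows that the last sum is at least $\frac nm(m\rho_1-I_m)-o(n)$. Together with \eqref{eq:small}, this yields
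\begin{equation}
I(S;X,Y)\le nI_m/m+o(n).
\label{eq:canlearn}
\end{equation}

\subsection{What Receiver 1 Must Learn}
Fix a unit vector $v$ and put $\xi_j=\re\ip{\ee[j]}{v}$. Under both $P$ and $Q$, let $B_1,\dots,B_n\in\{\pm1\}$ be conditionally independent given all other variables, with conditional means $\xi_j/2$. By data processing and \eqref{eq:small},
\[
\E D(P_{B^n|XY}\|Q_{B^n|Y})\le\E D(P_{S|XY}\|Q_{S|Y})\le I(S;X|Y)+D(P_{SY}\|Q_{SY})=o(n).
\]
Let $\hat\xi_j=\E_P[\xi_j|B^{j-1},X,Y]$ and $\varphi_j=\E_Q[\xi_j|B^{j-1},Y]$. The chain rule and Pinsker's inequality give
\[
\sum_j\E(\hat\xi_j-\varphi_j)^2=o(n).
\]
The posterior $Q(s|y)$ is proportional to $P(s)\prod_j\Phi(y[j]\,|\,\omega[j])$, where $\omega$ is the frequency sequence of $s$. Hence $\varphi_j$ is an even function of $Y[j]$.

Let $\mathcal{H}_j$ consist of $B^{j-1}$, $X$ and all symbols of $Y$ except $Y[j]$. Given $\mathcal{H}_j$, the noise $Z_1[j]$ is white and independent of $\ee[j]$, so Lemma~\ref{lem:even} applies conditionally. For $0<a<1$, let $c(a)$ be the maximum of the constant in that lemma over $s\in[a,1/a]$. Since $|\xi_j|\le1$,
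\[
\frac1n\sum_j\E\Var(\xi_j|\mathcal{H}_j)\le\Pr\big[|X[J]|^2/N\notin[a,1/a]\big]+c(a)\Big(\frac1n\sum_j\E(\hat\xi_j-\varphi_j)^2\Big)^{1/2}.
\]
Let $n\to\infty$ and then $a\to0$. The right side vanishes, because $|X[J]|^2$ has an exponential limit law. Conditioning further on $Y[j]$ reduces the mean variance, so
\begin{equation}
\sum_j\E(\xi_j-\hat\xi_j)^2=o(n).
\label{eq:mmse}
\end{equation}
Bounding each binary divergence by the $\chi^2$-divergence shows that the bits carry little information:
\begin{equation}
I(S;B^n|X,Y)\le\sum_j\E\frac{(\xi_j-\hat\xi_j)^2}{4-\hat\xi_j^2}=o(n).
\label{eq:free}
\end{equation}

Carry out this construction, with conditionally independent bits, for each of the four vectors $v=u_0,\,iu_0,\,u_{2\pi},\,iu_{2\pi}$. Let $\mathcal{O}$ consist of $X$, $Y$ and the four bit strings. Conditional independence, \eqref{eq:canlearn} and \eqref{eq:free} give
\begin{equation}
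I(S;\mathcal{O})\le nI_m/m+o(n).
\label{eq:upper}
\end{equation}
By \eqref{eq:mmse}, the numbers $f_0=\ip{\ee[J]}{u_0}$ and $f_1=\ip{\ee[J]}{u_{2\pi}}$ can be estimated from $(\mathcal{O},J)$ with errors that vanish in probability. If $\Omega[J]\notin2\pi\mathbb{Z}$, direct integration shows that $f_1\ne f_0$ and
\[
\Omega[J]=2\pi f_1/(f_1-f_0).
\]
The triple $(f_0,f_1,\Omega[J])$ converges in law, and the limit of $\Omega[J]$ has a density. By the continuous mapping theorem, there are functions $\hat\Omega[j]$ of $\mathcal{O}$ with
\begin{equation}
\hat\Omega[J]-\Omega[J]\to0\quad\text{in probability}.
\label{eq:omegahat}
\end{equation}

\subsection{What User 2 Must Reveal}
Let $V[j]=|W_2[j]|$ and $V=V^n$. Given $(S,\mathcal{O})$, these variables are independent, and $V[j]$ has the law $\mathcal{L}_{S[j]}$, where $\mathcal{L}_s$ is the law of $|\sqrt s+Z'|$ with $Z'\sim\CN(0,N)$. Let $\mathcal{L}$ be the law of $|W_2[1]|$ in the Gaussian model. In that model $\E D(\mathcal{L}_{S_2[1]}\|\mathcal{L})=I_{\rm amp}$, because the phase of $W_2[1]$ is independent of $(S_2[1],|W_2[1]|)$. The function $s\mapsto D(\mathcal{L}_s\|\mathcal{L})$ is non-negative and lower semicontinuous. Hence
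\begin{equation}
I(S;V)\ge\sum_j\E D(\mathcal{L}_{S[j]}\|\mathcal{L})-D_2\ge nI_{\rm amp}-o(n).
\label{eq:lower}
\end{equation}

Fix $\Delta>0$ and a positive integer $q$. Cut time into segments of length $qM$. Let $\Pi$ list $\lfloor S[j]/\Delta\rfloor$ for the first $M$ indices of each segment. A non-negative integer variable of mean $a$ has entropy at most $\log(e(1+a))$. By concavity and the power constraint,
\[
H(\Pi)\le\frac nq\log\big(e(1+qP_2/\Delta)\big)+o(n).
\]
By \eqref{eq:omega}, and apart from $O(1)$ boundary indices, each $S[j]$ is an energy quantized in $\Pi$ plus fewer than $q$ terms $\Omega[j']/h_{12}$ with $1\le j'\le n$. Thus \eqref{eq:omegahat} gives functions $\hat S[j]$ of $(\mathcal{O},\Pi)$ with $\Pr[|\hat S[J]-S[J]|>2\Delta]\to0$. Clip them to $[0,t]$. For large $t$, \eqref{eq:ui} gives $\limsup_n\E|\hat S[J]-S[J]|\le3\Delta$.

Data processing gives $D(\mathcal{L}_s\|\mathcal{L}_{s'})\le(\sqrt s-\sqrt{s'})^2/N\le|s-s'|/N$. Therefore
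\[
I(S;V|\mathcal{O},\Pi)\le\sum_j\E D(\mathcal{L}_{S[j]}\|\mathcal{L}_{\hat S[j]})\le3n\Delta/N+o(n).
\]
Insert these bounds, \eqref{eq:upper} and \eqref{eq:lower} into
\[
I(S;V)\le I(S;\mathcal{O})+H(\Pi)+I(S;V|\mathcal{O},\Pi).
\]
Divide by $n$, and let $n\to\infty$, $q\to\infty$ and $\Delta\to0$ in this order. We obtain $I_{\rm amp}\le I_m/m$. In the Gaussian model this reads
\begin{equation}
\ent(S_2[1])-\sigma_2\le\tfrac1m\ent(\Omega_1^m)-\tfrac1m\ent(\Omega_1^m|Y_1^m).
\label{eq:final}
\end{equation}

It remains to compute the entropy rate of $\Omega_1$. The vector $\Omega_1^m$ involves $m+M$ consecutive i.i.d.\ exponential energies. Given the first $M$ of them, its entropy is $m(\log|h_{12}|+\ent(S_2[1]))$. Consider a residue class modulo $M$ that contains $m'$ of the $m$ differences. Given these differences, the first energy of the class is a shifted exponential of scale $P_2/(m'+1)$, so its mutual information with them is $\log(m'+1)$. The classes are independent. Hence
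\begin{equation}
0\le\ent(\Omega_1^m)-m\big(\log|h_{12}|+\ent(S_2[1])\big)\le M\log(m+1).
\label{eq:rate}
\end{equation}
Letting $m\to\infty$ in \eqref{eq:final} gives $\eta_1\le\sigma_2+\log|h_{12}|$, which is $\delta_{12}\le0$. With Theorem~\ref{thm:inner}, this proves Theorem~\ref{thm:iff}. \hfill$\blacksquare$

\section{Power Thresholds}
\label{sec:thresholds}
We now estimate the two entropies in \eqref{eq:delta}. All variables belong to the Gaussian model, and we drop the user index. An exponential variable of mean $a$ has expected logarithm $\log a-\gamma_0$. The binary entropy function is $H_{\rm b}$.

\begin{lemma}
\label{lem:sigma}
With $p=(1-\sqrt\alpha)/2$, we have
\[
\sigma\ge\tfrac12\log(4\pi e^{1-\gamma_0}\alpha NP)-2H_{\rm b}(p).
\]
For fixed $P$ and $N\to0$, we have $\sigma=\frac12\log(4\pi e^{1-\gamma_0}NP)+o(1)$.
\end{lemma}

\begin{IEEEproof}
Given $W$, the input is $\CN(\alpha W,\alpha N)$. Write $X\overline W/|W|=R+iR'$. Given $W$, the variables $R$ and $R'$ are independent Gaussians of variance $\alpha N/2$, and $S=R^2+R'^2$. Conditioning on $R'$ and changing variables gives
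\[
\sigma\ge\ent(R^2|W)\ge\tfrac12\log(\pi e\alpha N)+\E\log(2|R|)-H(\operatorname{sign}R).
\]
Put $\tilde X=X/\sqrt P$ and $\tilde W=W/\sqrt{P+N}$. Then
\[
R|\tilde W|/\sqrt P=\tfrac14|\tilde X+\tilde W|^2-\tfrac14|\tilde X-\tilde W|^2
\]
is a difference of independent exponentials with means $1-p$ and $p$. It is negative with probability $p$. Given a positive or a negative sign, its modulus is exponential with mean $1-p$ or $p$, respectively. Hence $H(\operatorname{sign}R)=H_{\rm b}(p)$ and $\E\log|R|=\frac12\log P-\frac12\gamma_0-H_{\rm b}(p)$, which proves the lower bound.

Conversely, $\Var(S|W)\le N(2|W|^2+N)$, so $\sigma\le\frac12\E\log\big(2\pi eN(2|W|^2+N)\big)$. The two bounds agree up to $o(1)$ as $N\to0$.
\end{IEEEproof}

\begin{lemma}
\label{lem:eta}
For all parameters,
\begin{equation}
\eta\le\frac12\log\frac{288\pi e^{\gamma_0}}{\rho}+\frac27+\frac{4(\log\bar\Omega)^2+14}{\rho}.
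\label{eq:etaexplicit}
\end{equation}
For fixed powers and coefficients and $N\to0$,
\begin{equation}
\eta\le\frac12\log\frac{12\pi e^{1+\gamma_0}}{\rho}+o(1),
\label{eq:etasharp}
\end{equation}
with equality if $K=2$.
\end{lemma}

\begin{IEEEproof}
\emph{A test density.} We have $\eta\le\ent(\Omega|Y)$, where $(\Omega,Y)$ refers to one symbol. The difference of two independent exponentials of mean $P_\ell$ has mean modulus $P_\ell$, so $\E|\Omega|\le\bar\Omega$. Fix $0<\kappa<1$ and $w>0$, and put $W(\omega)=\ip{Y}{u_\omega}/\sqrt N$. The variable $\Gamma=|W(\Omega)|^2$ is exponential with mean $1+\rho$. The test density proportional to $\exp(\kappa|W(\omega)|^2-|\omega|/w)$ gives
\begin{equation}
\eta\le\frac{\bar\Omega}{w}+\frac12\log\frac{e^{\gamma_0}}{\rho}+\E\log\mathcal{I},\qquad
\mathcal{I}=\sqrt\Gamma\int e^{-|\Omega+\nu|/w}\,e^{\kappa(|W(\Omega+\nu)|^2-\Gamma)}\,d\nu .
\label{eq:test}
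\end{equation}

Let $\sinc x=(\sin x)/x$ and $\vartheta=1-\sinc^2(\nu/2)$. Given $(\Omega,W(\Omega))$, the variable $W(\Omega+\nu)$ is complex Gaussian with variance $\vartheta$, and its mean has squared modulus $(1-\vartheta)\Gamma$. The inequality $\sin^{-2}x\ge x^{-2}+1/3$ follows from the partial fraction expansion for $|x|<\pi$ and is trivial otherwise. It gives $\vartheta\ge\nu^2/(12+\nu^2)$. Therefore
\begin{equation}
\E\big[e^{\kappa(|W(\Omega+\nu)|^2-\Gamma)}\,\big|\,\Omega,W(\Omega)\big]
=\frac{1}{1-\kappa\vartheta}\exp\Big(-\Gamma\,\frac{\kappa(1-\kappa)\vartheta}{1-\kappa\vartheta}\Big)
\le\frac{e^{-c_\kappa\Gamma\min(\nu^2,12)}}{1-\kappa},
\label{eq:kernel}
\end{equation}
where $c_\kappa=\kappa(1-\kappa)/(12(2-\kappa))$. Integrating over $\nu$, we get
\begin{equation}
\E[\mathcal{I}|\Gamma]\le\frac{\sqrt{\pi/c_\kappa}+2w\sqrt\Gamma\,e^{-12c_\kappa\Gamma}}{1-\kappa}.
\label{eq:meanI}
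\end{equation}
In particular, the test density can be normalized almost surely.

\emph{Proof of \eqref{eq:etaexplicit}.} Take $\kappa=1/2$ and $w=7\bar\Omega/2$, so that $c_\kappa=1/72$. Since $\sqrt\Gamma e^{-\Gamma/24}\le\sqrt{12/e}$ and $\sqrt{6\pi e}>7$, the right side of \eqref{eq:meanI} is at most $\sqrt{288\pi}\,(1+\bar\Omega e^{-\Gamma/8})$. The density of $\Gamma$ is at most $1/\rho$, and
\[
\int_0^\infty\log(1+\bar\Omega e^{-x/8})\,dx\le8\Big(\frac{(\log\bar\Omega)^2}{2}+\frac{\pi^2}{6}\Big)\le4(\log\bar\Omega)^2+14 .
\]
Jensen's inequality, applied in \eqref{eq:test} conditionally on $\Gamma$, gives \eqref{eq:etaexplicit}.

\emph{Proof of \eqref{eq:etasharp}.} Keep $\kappa$ and $w$ fixed. Remove the frequency $\Omega$ and the phase of $W(\Omega)$, and separate the noise orthogonal to the signal. This gives the representation
\[
|W(\Omega+\nu)|=\big|\sqrt\Gamma\sinc(\nu/2)+\Xi(\nu)\big|,\qquad
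\Xi(\nu)=\int_0^1\big(e^{-i\nu(s-1/2)}-\sinc(\nu/2)\big)\,d\mathsf{B}(s),
\]
where $\mathsf{B}$ is a standard complex Brownian motion independent of $(\Gamma,\Omega)$. Integration by parts shows that $\Xi$ has smooth paths. Also $\Xi(0)=0$, and $\chi=\re\Xi'(0)$ is Gaussian with mean zero and variance $1/24$.

Substitute $\nu=t/\sqrt\Gamma$ in $\mathcal{I}$. As $N\to0$ we have $\Gamma\to\infty$ in probability, and
\[
|W(\Omega+t/\sqrt\Gamma)|^2-\Gamma\to-t^2/12+2t\chi
\]
in probability, uniformly for $|t|\le t_0$. By \eqref{eq:kernel}, the part of $\mathcal{I}$ with $|t|>t_0$ has mean at most $(1-\kappa)^{-1}\int_{|t|>t_0}e^{-c_\kappa t^2}dt+o(1)$. Since $t_0$ is arbitrary, $[\mathcal{I}-\mathcal{I}_0]^+\to0$ in probability, where
\[
\mathcal{I}_0=\int e^{\kappa(-t^2/12+2t\chi)}dt=\sqrt{12\pi/\kappa}\;e^{12\kappa\chi^2}\ge1 .
\]
We have $\log\mathcal{I}\le\log\mathcal{I}_0+\log(1+[\mathcal{I}-\mathcal{I}_0]^+)$. The last term is uniformly integrable, because $\E\mathcal{I}$ is bounded by \eqref{eq:meanI}. Hence
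\[
\limsup_{N\to0}\E\log\mathcal{I}\le\tfrac12\log(12\pi/\kappa)+\kappa/2 .
\]
Insert this in \eqref{eq:test}, and let $w\to\infty$ and $\kappa\to1$.

\emph{Equality for $K=2$.} Let $\nu[j]$ be i.i.d.\ $\mathcal{N}(0,\epsilon^2)$ and independent of $\Omega$. Put $\Omega'=\Omega+\nu$. Let $Y'[j]$ be the waveform $X'[j]e^{i\Omega'[j](t-1/2)}$ in white noise, with fresh i.i.d.\ inputs $X'[j]\sim\CN(0,P)$. A known frequency shift can be undone, and a Gaussian input absorbs any phase. Hence
\[
I(\Omega^m;Y^m)=I(\Omega'^m;Y'^m|\nu^m)\le I(\Omega'^m;Y'^m)
\le\ent(\Omega'^m)-\ent(\nu^m|Y'^m,\Omega^m,X'^m).
\]
The last entropy is a sum over symbols. Given $\Omega[j]$ and $X'[j]=x$, the posterior density of $\nu[j]$ has mean Fisher information
\[
\frac1{\epsilon^2}+\frac{2|x|^2}{N}\int_0^1(t-\tfrac12)^2dt=\frac1{\epsilon^2}+\frac{|x|^2}{6N}.
\]
Stam's inequality \cite{Stam} says that a real density with Fisher information $\mathsf{J}$ has entropy at least $\frac12\log(2\pi e/\mathsf{J})$. Applying it to the posterior and using Jensen's inequality, as in Efroimovich's bound \cite{Efr}, gives
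\[
\eta\ge\bar\ent(\Omega)-\bar\ent(\Omega')+\frac12\E\log\frac{12\pi eN}{6N/\epsilon^2+|X'[1]|^2}.
\]
Here $\bar\ent(\Omega)=\inf_m\ent(\Omega^m)/m$ is the entropy rate. It does not depend on $N$ and is finite by \eqref{eq:rate}. As $N\to0$, the last term is $\frac12\log(12\pi e^{1+\gamma_0}/\rho)+o(1)$.

For fixed $m$ we have $\limsup_{\epsilon\to0}\ent(\Omega'^m)\le\ent(\Omega^m)$, because second moments converge and divergence from a Gaussian law is lower semicontinuous. Taking the infimum over $m$ gives $\limsup_{\epsilon\to0}\bar\ent(\Omega')\le\bar\ent(\Omega)$, and equality in \eqref{eq:etasharp} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:explicit}]
Under \eqref{eq:explicit}, the last term of \eqref{eq:etaexplicit} is at most $0.4$. For $\rho\ge100$, the correction $2H_{\rm b}(p)-\frac12\log\alpha$ in Lemma~\ref{lem:sigma} is less than $0.05$. Therefore
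\[
\delta_{k\ell}\le\tfrac12\log(72e^{2\gamma_0-1})+\tfrac27+0.45-\log\big(g_kb_\ell\sqrt{P_kP_\ell}\big)<2.96-\log20<0,
\]
and Theorem~\ref{thm:inner} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
Lemma~\ref{lem:sigma} and \eqref{eq:etasharp} give
\[
\eta_k-\sigma_\ell\le\frac12\log\frac{3e^{2\gamma_0}}{P_kP_\ell}+o(1),
\]
with equality for $K=2$. This is \eqref{eq:limit}. The two consequences follow from Theorems~\ref{thm:inner} and~\ref{thm:iff}.
\end{IEEEproof}

\textit{Example:} The illustration in \cite{GK11} uses $h_{12}=5$, $h_{21}=4$, $P_1=8$ and $P_2=7$. Here $4\sqrt{56}>20$, $\bar\Omega_1=35$ and $\bar\Omega_2=32$, so \eqref{eq:explicit} holds for every $N\le0.03$. For these noise levels and every memory $M\ge1$, the capacity region is exactly
\[
0\le R_1\le\log(1+8/N),\qquad 0\le R_2\le\log(1+7/N).
\]
With the same coefficients and equal powers $P$, the low-noise threshold is $P=c_*/4=0.7712\ldots$. For all sufficiently small $N$, both users reach their interference-free capacities at $P=0.78$, and they cannot both do so at $P=0.77$.

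\section{Conclusion}
In the simplified fiber model with square pulses, non-zero integer walk-offs and unrestricted filter banks, XPM costs no rate under the finite conditions \eqref{eq:explicit}, for any number of users. For two users, block interference focusing reaches the interference-free box whenever any code does, and at low noise the transition occurs at $\sqrt3\,e^{\gamma_0}$. We have not determined the region when the box is not achievable, nor whether the condition of Theorem~\ref{thm:inner} is necessary for $K\ge3$. As in \cite{GK11}, rates are counted per symbol and the receivers may use the broadened spectrum, so the results are not statements about spectral efficiency.

\end{document}
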